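\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bD}{\mathbf D}
\newcommand{\bF}{\mathbf F}
\newcommand{\bG}{\mathbf G}
\newcommand{\bH}{\mathbf H}
\newcommand{\bK}{\mathbf K}
\newcommand{\bM}{\mathbf M}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bR}{\mathbf R}
\newcommand{\bS}{\mathbf S}
\newcommand{\bU}{\mathbf U}
\newcommand{\bW}{\mathbf W}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\by}{\mathbf y}
\newcommand{\bO}{\mathbf 0}
\newcommand{\cD}{\boldsymbol{\mathcal D}}
\newcommand{\cZ}{\boldsymbol{\mathcal Z}}
\newcommand{\bGam}{\boldsymbol{\Gamma}}
\newcommand{\bThe}{\boldsymbol{\Theta}}
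\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vc}{vec}
\DeclareMathOperator{\vech}{vech}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{A Short Proof for Critic-Free Policy Iteration in
Continuous-Time Linear Quadratic Regulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wu, Zhu, and Su proved that, for exact input-state data satisfying a
projected rank condition, an actor-only regression uniquely determines the
Kleinman update of every stabilizing gain. Their proof constructs an
anchored policy-space Riccati equation, factors a data residual through it,
and differentiates the factorization. We give a proof that needs none of
these steps. The projected second moments of the data satisfy a Lyapunov
equation for the current closed loop. Its inner product with the value
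matrix shows that the Kleinman gain solves the regression. The same equation
shows that every linear relation among the rows of the regression matrix
also holds among the rows of the projected data matrix, which gives
uniqueness. The gain used to collect the data need not be stabilizing for
this argument. Under the original assumptions, we also recover the other two
theorems of Wu, Zhu, and Su in a few lines each.
\end{abstract}

\section{Introduction}

\IEEEPARstart{P}{olicy} iteration (PI) solves the continuous-time linear
quadratic regulation problem through a sequence of Lyapunov equations,
starting from a stabilizing gain \cite{kleinman,sandell}. Trajectory data
can take the place of the model in this iteration. Vrabie \emph{et
al.}~\cite{vrabie} dispensed with the drift matrix, and Jiang and
Jiang~\cite{jiang} dispensed with the input matrix as well, by solving one
regression for the value matrix (the critic) and the next gain (the actor).

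Wu \emph{et al.}~\cite{wu} recently removed the critic from this regression.
They combine the sampling intervals with weights that cancel the endpoint
increments of $xx^T$. Their main theorem \cite[Theorem~2]{wu} states that,
under a rank condition on the combined data, the remaining equation has the
Kleinman update of the current stabilizing gain as its only solution. The
substance of the theorem is uniqueness: the rank condition is checked once,
whereas the regression matrix changes with the gain.

The earlier arguments for such rank statements study the \emph{columns} of
the regression matrix, that is, perturbations of the unknowns. The classical
one \cite[Lemma~6]{jiang} assumes data rich enough to identify the critic,
so it does not cover the theorem. The proof in \cite{wu} passes through a
nonlinear residual on the space of gains and shows that its derivative is
injective. The later extension to zero-sum games keeps this residual and its
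Jacobian \cite[Lemmas~3 and~4]{wugame}. We study the \emph{rows} instead. A
linear combination of rows is a linear combination of data, and so it obeys
the same linear identity as the data. This observation has the following
consequences.

\begin{itemize}
\item The main theorem of \cite{wu} follows from one matrix identity and
uniqueness for a stable Lyapunov equation (Theorem~\ref{thm:main}). Only the
projected rank condition and stability of the current gain are assumed.

\item The rank decomposition \cite[Theorem~3]{wu} follows by counting row
relations. The count also shows that, at every stabilizing gain, the joint
regression has exactly the rank of the raw data matrix
(Theorem~\ref{thm:rank}).

\item Under the assumptions of \cite{wu}, the policy-space characterization
of the optimal gain \cite[Theorem~1]{wu} becomes a corollary
(Corollary~\ref{cor:policy}).
\end{itemize}

The endpoint projection, the algorithm, and the three theorems just cited
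are due to \cite{wu}. The identity we start from, obtained by integrating
the derivative of $xx^T$, is standard; in the present setting it is recorded
by Gie{\ss}ler \emph{et al.}~\cite[Eq.~(65)]{giessler}. Reducing a rank
question to a homogeneous Lyapunov equation is also the last step in
\cite{jiang,wu,wugame}. Our contribution is to reach such an equation
directly, by applying the identity to row relations.

\noindent\textbf{Notation:}
All matrices are real. The vector $\vc(\bX)$ stacks the columns of $\bX$.
For a symmetric $n\times n$ matrix, $\vech(\bX)$ lists the
$r\triangleq n(n+1)/2$ entries on and above the diagonal. We write
$\ip{\bX}{\bY}\triangleq\Tr(\bX^T\bY)=\vc(\bX)^T\vc(\bY)$.

\section{PRELIMINARIES AND PROBLEM STATEMENT}

The plant and the cost are
\begin{equation}
\dot x=\bA x+\bB u,\qquad
J=\int_0^\infty (x^T\bQ x+u^T\bR u)\,\mathrm dt,
\label{eq:plant}
\end{equation}
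with $x\in\mathbb R^n$, $u\in\mathbb R^m$, unknown $\bA$ and $\bB$, and
known symmetric weights $\bQ\ge\bO$ and $\bR>\bO$. For a gain
$\bK_k\in\mathbb R^{m\times n}$, put
\[
\bA_k\triangleq\bA-\bB\bK_k,\qquad
\bQ_k\triangleq\bQ+\bK_k^T\bR\bK_k .
\]
The gain is \emph{stabilizing} if $\bA_k$ is Hurwitz.

For any Hurwitz matrix $\bS$,
\begin{equation}
\bS\bX+\bX\bS^T=\bO\quad\Longrightarrow\quad\bX=\bO,
\label{eq:unique}
\end{equation}
because $e^{\bS t}\bX e^{\bS^Tt}$ is then constant in $t$ and tends to zero.
Taking $\bS=\bA_k^T$ shows that, for stabilizing $\bK_k$, the map
$\bP\mapsto\bA_k^T\bP+\bP\bA_k$ is injective, hence bijective, on symmetric
matrices. The value matrix $\bP_k=\bP_k^T$ is thus well defined by
\begin{equation}
\bA_k^T\bP_k+\bP_k\bA_k=-\bQ_k .
\label{eq:value}
\end{equation}
The \emph{Kleinman update} of $\bK_k$ is $\bR^{-1}\bB^T\bP_k$.

Fix $\bF\in\mathbb R^{m\times n}$ and a trajectory of \eqref{eq:plant} under
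$u=-\bF x+v$, where $v$ is locally integrable. As in \cite{wu}, the data are
exact. For sampling times $t_0<\cdots<t_N$ and $j=1,\ldots,N$, they are
\begin{gather*}
\bX_j\triangleq\int_{t_{j-1}}^{t_j}xx^T\,\mathrm dt,\qquad
\bZ_j\triangleq\int_{t_{j-1}}^{t_j}vx^T\,\mathrm dt,\\
\bD_j\triangleq x(t_j)x^T(t_j)-x(t_{j-1})x^T(t_{j-1}).
\end{gather*}
Suppressing the dependence on $k$, we abbreviate
\begin{equation}
\bY_j\triangleq\bZ_j+(\bK_k-\bF)\bX_j .
\label{eq:Y}
\end{equation}

Let $\cD\in\mathbb R^{r\times N}$ have columns $\vech(\bD_j)$, and set
$d\triangleq\rank(\cD)$ and $q\triangleq N-d$. Let the columns of
$\bW=[w_{j\ell}]\in\mathbb R^{N\times q}$ be any basis of $\ker(\cD)$. A bar
denotes the \emph{endpoint projection}
$\bar\bX_\ell\triangleq\sum_jw_{j\ell}\bX_j$, and likewise for
$\bar\bY_\ell$, $\bar\bZ_\ell$, and $\bar\bD_\ell$. By construction,
$\bar\bD_\ell=\bO$. Define $\cZ,\bGam_k\in\mathbb R^{q\times mn}$ and
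$\by_k\in\mathbb R^q$ row by row:
\begin{gather*}
[\cZ]_{\ell,:}\triangleq\vc(\bar\bZ_\ell)^T,\qquad
[\bGam_k]_{\ell,:}\triangleq2\vc(\bR\bar\bY_\ell)^T,\\
[\by_k]_\ell\triangleq\ip{\bQ_k}{\bar\bX_\ell}.
\end{gather*}
The critic-free regression \cite[Eq.~(25)]{wu} is
\begin{equation}
\bGam_k\vc(\bK_{k+1})=\by_k .
\label{eq:actor}
\end{equation}
It is analyzed in \cite{wu} under the following hypotheses, numbered 1 and 3
there.

\begin{assumption}\label{as:lqr}
The gain $\bF$ is stabilizing (so $(\bA,\bB)$ is stabilizable), and
$(\bA,\bQ^{1/2})$ is detectable.
\end{assumption}

\begin{assumption}\label{as:rank}
$\rank(\cZ)=mn$.
\end{assumption}

It is classical that, under Assumption~\ref{as:lqr}, the Riccati equation
\begin{equation}
\bA^T\bP+\bP\bA-\bP\bB\bR^{-1}\bB^T\bP+\bQ=\bO
\label{eq:are}
\end{equation}
has exactly one symmetric solution $\bP^*$ for which
$\bK^*\triangleq\bR^{-1}\bB^T\bP^*$ is stabilizing, and that $\bK^*$ is the
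optimal gain. This fact is used only in the two corollaries. The problem is
to show that \eqref{eq:actor} determines the Kleinman update.

\section{DIRECT ANALYSIS OF CRITIC-FREE PI}

The following statement is \cite[Theorem~2]{wu} with
Assumption~\ref{as:lqr} omitted.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:rank} hold and let $\bK_k$ be stabilizing. Then
$\rank(\bGam_k)=mn$, and $\bK_{k+1}=\bR^{-1}\bB^T\bP_k$ is the unique
solution of \eqref{eq:actor}.
\end{theorem}

\begin{proof}
Since $\dot x=\bA_kx+\bB[v+(\bK_k-\bF)x]$, integrating the derivative of
$xx^T$ over $[t_{j-1},t_j]$ gives
\begin{equation}
\bD_j=\bA_k\bX_j+\bX_j\bA_k^T+\bB\bY_j+\bY_j^T\bB^T .
\label{eq:moment}
\end{equation}
After the endpoint projection, this reads
\begin{equation}
\bO=\bA_k\bar\bX_\ell+\bar\bX_\ell\bA_k^T
+\bB\bar\bY_\ell+\bar\bY_\ell^T\bB^T .
\label{eq:key}
\end{equation}

\emph{Existence.} By \eqref{eq:value}, the inner product of \eqref{eq:key}
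with $\bP_k$ is
\[
0=-\ip{\bQ_k}{\bar\bX_\ell}+2\ip{\bB^T\bP_k}{\bar\bY_\ell}.
\]
This is row $\ell$ of \eqref{eq:actor} for $\bK_{k+1}=\bR^{-1}\bB^T\bP_k$.

\emph{Uniqueness.} Let $c\in\mathbb R^q$ satisfy $c^T\bGam_k=\bO$. As $\bR$
is invertible, $\sum_\ell c_\ell\bar\bY_\ell=\bO$. By \eqref{eq:key}, the
matrix $\bX\triangleq\sum_\ell c_\ell\bar\bX_\ell$ satisfies
$\bA_k\bX+\bX\bA_k^T=\bO$, so $\bX=\bO$ by \eqref{eq:unique}. Now
\eqref{eq:Y} gives $\sum_\ell c_\ell\bar\bZ_\ell=\bO$, that is,
$c^T\cZ=\bO$. Hence $\ker(\bGam_k^T)\subseteq\ker(\cZ^T)$, and
\[
\rank(\bGam_k)\ge\rank(\cZ)=mn .
\]
The $mn$ columns of $\bGam_k$ are therefore independent.
\end{proof}

\begin{remark}
The proof uses only that $\bQ$ and $\bR$ are symmetric and that $\bR$ is
invertible. It therefore also applies to indefinite weights, such as those
of the zero-sum games in \cite{wugame}. Although $\bF$ is arbitrary in
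Theorem~\ref{thm:main}, a stabilizing gain is still needed to start the
iteration.
\end{remark}

Convergence is inherited from the model-based iteration, exactly as in
\cite[Corollary~1]{wu}.

\begin{corollary}\label{cor:conv}
Let Assumptions~\ref{as:lqr} and~\ref{as:rank} hold and set $\bK_0=\bF$.
Then \eqref{eq:actor} defines a unique sequence of gains. All of them are
stabilizing, $\bP^*\le\bP_{k+1}\le\bP_k$, and $\bK_k\to\bK^*$.
\end{corollary}

\begin{proof}
Kleinman's theorem \cite{kleinman}, in its form for stabilizable and
detectable systems \cite{sandell}, asserts these three properties for the
sequence $\bK_{k+1}=\bR^{-1}\bB^T\bP_k$ started at any stabilizing gain. By
Theorem~\ref{thm:main} and induction, \eqref{eq:actor} generates that
sequence.
\end{proof}

\subsection{Rank Decomposition by Row Relations}

The joint critic--actor regression of \cite{jiang} has the coefficient
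matrix $\bThe_k\in\mathbb R^{N\times(r+mn)}$ with rows
\[
[\bThe_k]_{j,:}=\bigl[\,\vech(\bD_j)^T\quad -2\vc(\bR\bY_j)^T\,\bigr].
\]
Let $\bU_j\triangleq\int_{t_{j-1}}^{t_j}ux^T\,\mathrm dt$, so that
$\bY_j=\bU_j+\bK_k\bX_j$. The raw data matrix $\bM$, written
$[\mathbf I_{xx}\ \ \mathbf I_{xu}]$ in the notation of \cite{jiang,wu}, has
rows
\[
[\bM]_{j,:}\triangleq\bigl[\,\vc(\bX_j)^T\quad\vc(\bU_j)^T\,\bigr].
\]
The next statement contains \cite[Theorem~3]{wu}.

\begin{theorem}\label{thm:rank}
For every stabilizing $\bK_k$,
\begin{equation}
\rank(\bM)=\rank(\bThe_k)=d+\rank(\bGam_k).
\label{eq:ranks}
\end{equation}
If $\bF$ is also stabilizing, then $\rank(\bGam_k)=\rank(\cZ)$. In that
case, $\rank(\bThe_k)=r+mn$ if and only if $d=r$ and $\rank(\cZ)=mn$.
\end{theorem}

\begin{proof}
For $a\in\mathbb R^N$, write $\bD=\sum_ja_j\bD_j$, and define $\bX,\bY,\bU$
in the same way. Then $\bY=\bU+\bK_k\bX$, and \eqref{eq:moment} and
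\eqref{eq:unique} give
\[
(\bD,\bY)=\bO\iff(\bX,\bY)=\bO\iff(\bX,\bU)=\bO .
\]
Thus $\ker(\bThe_k^T)=\ker(\bM^T)$, which proves the first equality. Also,
$(\bD,\bY)=\bO$ holds exactly when $a=\bW c$ with $c^T\bGam_k=\bO$. Since
$\bW$ is injective, $N-\rank(\bThe_k)=q-\rank(\bGam_k)$, which proves the
second.

By \eqref{eq:ranks}, $\rank(\bGam_k)$ is the same for all stabilizing gains.
If $\bF$ is one of them, take $\bK_k=\bF$. Then $\bar\bY_\ell=\bar\bZ_\ell$,
so the common rank is $\rank(\cZ)$. The last assertion follows from $d\le r$
and $\rank(\cZ)\le mn$.
\end{proof}

\begin{remark}
By \eqref{eq:ranks}, the condition $\rank(\bM)=r+mn$ of
\cite[Lemma~6]{jiang} is necessary as well as sufficient for $\bThe_k$ to
have full column rank at a stabilizing gain. For stabilizing $\bF$,
Assumption~\ref{as:rank} is equivalent to $\rank(\bM)=d+mn$. If it holds
with $d<r$, then \eqref{eq:actor} has a unique solution although $\bThe_k$
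is rank deficient, which is \cite[Corollary~2]{wu}.
\end{remark}

\subsection{The Policy-Space Equation}

The anchored residual of \cite{wu} has played no part so far. We introduce
it only to recover \cite[Theorem~1]{wu}. For stabilizing $\bF$ and any
$\bK$, let
\[
\bH_F(\bK)\triangleq(\bK-\bF)^T\bR(\bK-\bF)-\bQ-\bF^T\bR\bF,
\]
and let $\bP_F(\bK)$ be the symmetric solution $\bP$ of
\[
(\bA-\bB\bF)^T\bP+\bP(\bA-\bB\bF)=\bH_F(\bK).
\]
The model residual and the data residual are
\begin{align*}
\bG_F(\bK)&\triangleq\bR\bK-\bB^T\bP_F(\bK),\\
[\bPhi_F(\bK)]_\ell&\triangleq
\ip{\bH_F(\bK)}{\bar\bX_\ell}+2\ip{\bR\bK}{\bar\bZ_\ell}.
\end{align*}

\begin{corollary}\label{cor:policy}
Under Assumptions~\ref{as:lqr} and~\ref{as:rank}, the maps $\bPhi_F$ and
$\bG_F$ have the same zeros, and $\bK^*$ is their unique stabilizing zero.
\end{corollary}

\begin{proof}
Write \eqref{eq:key} for $\bK_k=\bF$ and take the inner product with
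$\bP_F(\bK)$. This gives
$\ip{\bH_F(\bK)}{\bar\bX_\ell}=-2\ip{\bB^T\bP_F(\bK)}{\bar\bZ_\ell}$, and
hence the factorization of \cite{wu},
\begin{equation}
\bPhi_F(\bK)=2\cZ\vc(\bG_F(\bK)).
\label{eq:factor}
\end{equation}
By Assumption~\ref{as:rank}, the zeros coincide.

Now let $\bK_k$ be any stabilizing gain. Since $\bar\bX_\ell$ is symmetric
and
\[
\bH_F(\bK_k)=(\bK_k-\bF)^T\bR\bK_k+\bK_k^T\bR(\bK_k-\bF)-\bQ_k,
\]
we have $\bPhi_F(\bK_k)=\bGam_k\vc(\bK_k)-\by_k$. By
Theorem~\ref{thm:main}, this vanishes if and only if
$\bK_k=\bR^{-1}\bB^T\bP_k$. If this equality holds, then \eqref{eq:value}
becomes \eqref{eq:are}, so $\bP_k=\bP^*$ and $\bK_k=\bK^*$. Conversely, for
$\bK_k=\bK^*$ the matrix $\bP^*$ solves \eqref{eq:value}, so the equality
holds.
\end{proof}

\subsection{Comparison of the Proofs}

The existence step of Theorem~\ref{thm:main} is the projected Bellman
identity used in \cite{wu}, written as an inner product. The saving lies in
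the uniqueness step, for which \cite{wu} needs the following chain.

\begin{enumerate}
\item Construct $\bH_F$, $\bP_F$, and $\bG_F$ by inverting the Lyapunov
operator of $\bA-\bB\bF$.
\item Derive a second integral identity, for $x^T\bP_F(\bK)x$, and project
it to obtain \eqref{eq:factor}.
\item Identify $\bGam_k$ with the Fr\'echet derivative of $\bPhi_F$.
\item Differentiate \eqref{eq:factor}, using an auxiliary Lyapunov equation
for the derivative of $\bP_F$.
\item Convert that equation, for a null vector of $\bGam_k$, into a
homogeneous Lyapunov equation for $\bA_k$.
\end{enumerate}

In our proof, the homogeneous equation is a linear combination of the
equations \eqref{eq:key}, which are already at hand from the existence step.
All five steps disappear, and no lemma replaces them. In particular, the
Lyapunov operator of $\bA-\bB\bF$ is never inverted, which is why
Theorem~\ref{thm:main} needs no stability hypothesis on $\bF$.

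\section{Illustrative Example}

A scalar example shows the role of each hypothesis. Let
$\bA=\bB=\bQ=\bR=1$, so that the stabilizing gains are those greater than
$1$. Use the single interval $[0,\pi]$, with $x=\sin t$ and
$u=\cos t-\sin t$, and put $v=u+\bF x$. Then $\bD_1=0$, so $d=0<r=1$ and we
may take $\bW=1$. From $\bX_1=\pi/2$ and $\bU_1=-\pi/2$ we obtain
\[
\cZ=\tfrac{\pi}{2}(\bF-1),\quad
\bGam_k=\pi(\bK_k-1),\quad
\by_k=\tfrac{\pi}{2}(1+\bK_k^2).
\]
For $\bK_k>1$, the solution of \eqref{eq:actor} is
\[
\bK_{k+1}=\frac{1+\bK_k^2}{2(\bK_k-1)}.
\]
This is the Kleinman update, with stabilizing fixed point
$\bK^*=1+\sqrt2$. The joint regression has one equation and two unknowns, so
\cite[Lemma~6]{jiang} does not apply.

The choice $\bF=2$ satisfies both assumptions. The choice $\bF=0$ is not
stabilizing but is covered by Theorem~\ref{thm:main}. For $\bF=1$ and
$\bK_k>1$, we have $\cZ=0$ and $\bGam_k\ne0$, so the equality
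$\rank(\bGam_k)=\rank(\cZ)$ in Theorem~\ref{thm:rank} does not extend to all
$\bF$. Finally, $\bK_k=1$ gives $\bGam_k=0$, so the rank conclusion of
Theorem~\ref{thm:main} does not extend to all $\bK_k$.

\section{Conclusion}

Endpoint-projected data satisfy the Lyapunov equation \eqref{eq:key}. At a
stabilizing gain, this equation shows both that the Kleinman update solves
the critic-free regression and that the regression matrix has rank at least
that of the projected data matrix. Under the projected rank condition, these
two facts give the main theorem of \cite{wu}, without an anchored Riccati
equation or its derivative.

\end{document}
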